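# The effective number of observations for ERM with weakly V-geometrically ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract** Zou, Xu and Chang bounded the error of Empirical Risk Minimization (ERM) with $m$ samples from a V-geometrically ergodic Markov chain through an effective number of observations of order $\sqrt m$. We ask what this number is when V-geometric ergodicity is required only against Hölder test functions. We consider stationary chains on a compact metric space and bounded Hölder losses. The worst-case probability of an error of fixed size is $\exp(-\Theta(a_m))$, where $a_m=\sqrt m$ for arbitrary transition kernels, $a_m=\sqrt{m\ln m}$ for Hölder kernels of any given exponent below one, and $a_m=m$ for Lipschitz kernels, however large their Lipschitz constant. In the first case we find the exact worst-case exponent for a sample mean. It is $\sqrt{2m\ln(1/\rho)\,I}$, where $\rho$ is the rate of ergodicity and $I$ is Chernoff's exponent. As an application we obtain generalization bounds for ERM.

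## 1 Introduction

Generalization bounds for independent samples combine a deviation inequality with a covering of the hypothesis space (see [6]). For dependent samples, the sample size $m$ in these bounds is usually replaced by a smaller effective number of observations. Zou, Xu and Chang [18] studied Markov chains satisfying
$$\|P^n(z,\cdot)-\pi\|_{TV}\le\gamma\rho^nV(z),\qquad \pi(V)<\infty,$$
and obtained the effective number $m^{(\beta)}\sim\sqrt{m\ln(1/\rho)/8}$. For a fixed chain of this kind the square root is pessimistic: Dedecker and Gouëzel [8] proved a sub-Gaussian inequality with exponent linear in $m$ (see also [11]).

Remark 1(ii) of [18] compares this condition with that of Smale and Zhou [16], which has no weight $V$. The two conditions also differ in the norm, since [16] measures convergence in the dual of a Hölder space. The hypothesis space of [18] lies in a Hölder ball, so this weaker norm suits the learning problem. We therefore ask:

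*What is the effective number of observations if one keeps the integrable weight of [18] and uses the norm of [16]?*

Neither relaxation alone destroys linearity in $m$. For the weight this is [8]. For weak norms without a weight, see Kloeckner [12], Sandrić and Šebek [15], and Cai, Duarte and Klein [4], who ask what survives when convergence holds only in $L^p(\pi)$. The following example suggests what can happen when both relaxations are made.

**Example 1** In round $j$, toss a fair coin and report the outcome $j$ times. After heads go to round $j+1$, and after tails return to round 1. In the stationary regime, the report $n$ steps ahead is conditionally unbiased outside an event of probability $O(2^{-n})$. Yet about $\sqrt{2m}$ lucky tosses produce $m$ consecutive reports of heads.

The closest earlier bound is due to Aimino and Freitas [1], who improved on [2]. In our setting it gives $2\exp(-c\varepsilon\sqrt m)$ for a deviation of size $\varepsilon$, and its optimality is left open in [1]. Bounds of this order also follow from the moment inequalities of Dedecker and Doukhan [7]; see [14] for unbounded observables. Durmus et al. [9] proved Bernstein-type inequalities in weighted Wasserstein distances, under drift and contraction conditions that we do not assume.

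We show that the answer depends on the regularity of one step of the chain. For arbitrary kernels the order of $m^{(\beta)}$ is correct, and we determine the constant. For Hölder kernels the order is $\sqrt{m\ln m}$. For Lipschitz kernels Hoeffding's inequality holds with exponent linear in $m$. All results concern stationary samples.

Section 2 fixes the setting, and Section 3 states the results. They are proved in Section 4. Section 5 lists some remaining questions.

## 2 Preliminaries

Let $(Z,d)$ be a compact metric space of diameter at most 1, and fix $q\in(0,1]$. For a function $g$ and probability measures $\mu,\nu$ on $Z$, put
$$|g|_q=\sup_{z\ne z'}\frac{|g(z)-g(z')|}{d(z,z')^q},\qquad \|\mu-\nu\|_q=\sup_{|g|_q\le1}|\mu(g)-\nu(g)|.$$
By Kantorovich–Rubinstein duality [17], $\|\mu-\nu\|_q$ is the minimum of $E\,d(\xi,\xi')^q$ over couplings of $\mu$ and $\nu$. It is at most $\|\mu-\nu\|_{TV}=\sup_S|\mu(S)-\nu(S)|$.

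Let $\{z_t\}_{t\in\mathbb Z}$ be a stationary Markov chain on $Z$ with kernel $P$ and marginal law $\pi$. Write
$$\Delta_n(z)=\|P^n(z,\cdot)-\pi\|_q\in[0,1],\qquad \bar g_m=\frac1m\sum_{t=1}^m g(z_t).$$

**Definition 1** The chain is *weakly V-geometrically ergodic* with rate $\rho\in(0,1)$ if there are a measurable $V:Z\to[1,\infty]$ and finite constants $\gamma,B$ such that
$$\Delta_n(z)\le\gamma\rho^nV(z)\quad(z\in Z,\ n\ge1),\qquad \pi(V)\le B.$$
We set $A=\max\{1,\gamma B\}$ and $\lambda=\ln(1/\rho)$.

**Definition 2** Let $0<\alpha\le1$ and $K\ge1$. The kernel is *$\alpha$-Hölder* with constant $K$ if
$$\|P(z,\cdot)-P(z',\cdot)\|_q\le K\,d(z,z')^{\alpha q}\qquad(z,z'\in Z).$$
For $\alpha=1$ we call it *Lipschitz*.

**Remark 1** Definition 1 covers the chains of [18] and the Wasserstein-contracting chains of [15]. Definition 2 requires no contraction. For example, a recursion $z_{t+1}=\Phi(z_t,\xi_{t+1})$ with i.i.d. noise has a Lipschitz kernel whenever the maps $\Phi(\cdot,\xi)$ are uniformly Lipschitz.

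In the learning problem, $z=(x,y)$ is an input-output pair, $\mathcal H$ is a set of functions of $x$, and $\ell(f,z)$ is a loss. The expected and empirical risks are
$$\mathcal E(f)=\int\ell(f,z)\,\pi(dz),\qquad \mathcal E_m(f)=\frac1m\sum_{t=1}^m\ell(f,z_t).$$
Let $f_{\mathcal H}$ and $f_{\mathbf z}$ be their minimizers over $\mathcal H$, which we assume to exist. Let $\mathcal N(\mathcal H,\varepsilon)$ be the least number of sup-norm balls of radius $\varepsilon$, centred in $\mathcal H$, that cover $\mathcal H$. Our results on ERM use two assumptions.

(i) *The hypothesis space.* There are $C_0,\sigma>0$ with $\ln\mathcal N(\mathcal H,\varepsilon)\le C_0\varepsilon^{-\sigma}$ for all $\varepsilon>0$.

(ii) *The loss.* There are $M,L>0$ and $R\ge1$ such that, for all $f,f'\in\mathcal H$ and $z\in Z$,
$$0\le\ell(f,z)\le M,\qquad |\ell(f,z)-\ell(f',z)|\le L\|f-f'\|_\infty,\qquad |\ell(f,\cdot)|_q\le MR.$$

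Only the last inequality is added to the assumptions of [18]. In the Euclidean metric, it holds for the least squares loss on a Hölder ball with bounded outputs.

Finally, we write
$$\mathrm{kl}(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}.$$

## 3 Main results

We begin with kernels on which no continuity is imposed.

**Theorem 1** Let the chain be weakly V-geometrically ergodic. Let $g:Z\to[0,1]$ satisfy $|g|_q\le R$, where $R\ge1$, and put $p=\pi(g)$. For $p<a\le1$, $0<\delta<(a-p)/2$ and $m\ge1$,
$$\mathrm{Prob}\{\bar g_m\ge a\}\le\frac{AR}{\rho\delta}\exp\Big(-\min\Big\{\lambda\delta m,\ \sqrt{2\lambda m\,\mathrm{kl}(a-\delta\|p+\delta)}\Big\}\Big).\tag{1}$$
In particular,
$$\limsup_{m\to\infty}\frac1{\sqrt m}\ln\mathrm{Prob}\{\bar g_m\ge a\}\le-\sqrt{2\lambda\,\mathrm{kl}(a\|p)}.\tag{2}$$

A single chain attains (2) at all levels $a$ at once.

**Theorem 2** Let $p,\rho\in(0,1)$. There is a weakly V-geometrically ergodic chain on a compact subset of $[0,1]$, with rate $\rho$ and $V$ finite everywhere, and a Lipschitz function $y:Z\to\{0,1\}$ with $\pi(y)=p$, such that for every $a\in(p,1]$,
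$$\lim_{m\to\infty}\frac1{\sqrt m}\ln\mathrm{Prob}\{\bar y_m\ge a\}=-\sqrt{2\lambda\,\mathrm{kl}(a\|p)}.$$

**Remark 2** For independent samples the worst-case exponent is $m\,\mathrm{kl}(a\|p)$. Under Definition 1 it is asymptotic to $4m^{(\beta)}\sqrt{\mathrm{kl}(a\|p)}$. Thus the effective number of [18] has exactly the right order for this larger class, and Chernoff's exponent enters through its square root.

Hölder continuity of the kernel gains a factor $\sqrt{\ln m}$ and no more.

**Theorem 3** Let $\alpha,\varepsilon\in(0,1)$.

(i) If the chain is weakly V-geometrically ergodic and its kernel is $\alpha$-Hölder, then for $g$ as in Theorem 1,
$$\limsup_{m\to\infty}\frac{\ln\mathrm{Prob}\{\bar g_m-\pi(g)\ge\varepsilon\}}{\sqrt{m\ln m}}\le-\lambda\sqrt{\frac{\varepsilon}{\ln(1/\alpha)}}.$$
This holds uniformly over chains and functions with given $A,\rho,\alpha,K,R$.

(ii) For every $\rho\in(0,1)$ there is such a chain on a compact subset of $[0,1]$, with a Lipschitz function $y:Z\to\{0,1\}$ and a constant $C$, such that $\pi(y)\le1-\varepsilon$ and
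$$\mathrm{Prob}\{\bar y_m=1\}\ge\exp\big(-C\sqrt{m\ln m}\big)\qquad(m\ge2).\tag{3}$$
Its weight $V$ is infinite on a $\pi$-null set. For each $m$ separately, the same conclusions hold for a finite-state chain with finite $V$, with all constants independent of $m$.

At $\alpha=1$ the behaviour changes abruptly.

**Theorem 4** Let the chain be weakly V-geometrically ergodic, with a Lipschitz kernel of constant $K$. There is $C=C(A,\rho,K)$ such that, whenever $|g|_q\le R$, $m\ge1$ and $\varepsilon>0$,
$$\mathrm{Prob}\{|\bar g_m-\pi(g)|\ge\varepsilon\}\le2\exp\Big(-\frac{m\varepsilon^2}{CR^2}\Big).$$

We turn to uniform convergence. A union bound applied to (1) would give an error of order $\ln\mathcal N/\sqrt m$. The next bound retains the usual dependence $\sqrt{\ln\mathcal N}$.

**Proposition 1** Let the chain be weakly V-geometrically ergodic, and let assumptions (i) and (ii) hold. For $\delta,\eta\in(0,1)$ put $h=\ln\frac{AR}{\rho\delta\eta}$ and $N=2\mathcal N(\mathcal H,M\delta/L)$. With probability at least $1-\eta$,
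$$\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|\le M\left(3\delta+\frac h{\lambda m}+\frac12\sqrt{\frac{h^2+2h\ln N}{\lambda m}}\right).$$

**Corollary 1** Under the hypotheses of Proposition 1, for $m\ge3$, with probability at least $1-\eta$,
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le C\left[\Big(\frac{\ln(m/\eta)}m\Big)^{\frac1{2+\sigma}}+\frac{\ln(m/\eta)}{\sqrt m}\right].$$
If the kernel is Lipschitz, the right side can be replaced by $C\big[m^{-1/(2+\sigma)}+\sqrt{\ln(1/\eta)/m}\big]$. The constants do not depend on $m$ or $\eta$.

**Corollary 2** Let $a_m=\sqrt m$ for arbitrary kernels, $a_m=\sqrt{m\ln m}$ for $\alpha$-Hölder kernels with a given $\alpha<1$, and $a_m=m$ for Lipschitz kernels. Under the hypotheses of Proposition 1, for each $\varepsilon>0$ there is $c>0$ such that, for all large $m$,
$$\mathrm{Prob}\{\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\ge\varepsilon\}\le e^{-ca_m}.$$
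In each case the order $a_m$ is optimal, already for least squares over constant functions with $\varepsilon=1/4$.

**Remark 3** At fixed confidence, the learning rate in [18] is $m^{-1/(4+2\sigma)}$. Corollary 1 doubles this exponent, up to a logarithm, under the weaker ergodicity assumption. So the square root in $m^{(\beta)}$ is unavoidable in the confidence, but not in the capacity term.

## 4 Proofs of main results

Several ideas below are classical. Conditioning on the deviation event and accounting for relative entropy goes back to Csiszár [5] and Marton [13]. The martingale decomposition is Gordin's [10], and interlaced subsequences are used as in [18]. Rare long blocks occur in the counterexample of Bryc and Smolenski [3]. The sharp constant in Theorem 1 comes from letting the spacing between observations grow with the conditional probability of the deviation.

Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$, with $\mathcal F_0$ trivial. We first prove three lemmas.

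**Lemma 1** Let $G$ be an event of positive probability, put $u_t=-\ln\mathrm{Prob}(G\mid\mathcal F_t)$, and let $\tau\le\tau'$ be bounded stopping times.

(i) For every bounded $\mathcal F_{\tau'}$-measurable $\xi$,
$$E\big[\xi-\ln E(e^\xi\mid\mathcal F_\tau)\,\big|\,G\big]\le E[u_\tau-u_{\tau'}\mid G].$$
In particular, $E[u_{\tau'}\mid G]\le E[u_\tau\mid G]$.

(ii) Let $G_1,\dots,G_N$ be a partition of $G$ into events of positive probability, and put $u^i_t=-\ln\mathrm{Prob}(G_i\mid\mathcal F_t)$. Then
$$\sum_i\mathrm{Prob}(G_i\mid G)\,E[u^i_\tau\mid G_i]\le E[u_\tau\mid G]+\ln N.$$

*Proof* All expectations are finite, because $v\ln(1/v)$ is bounded on $[0,1]$. Put $\Phi=e^\xi/E(e^\xi\mid\mathcal F_\tau)$. Conditioning on $\mathcal F_{\tau'}$ and then on $\mathcal F_\tau$ gives
$$E[1_G\Phi e^{u_{\tau'}-u_\tau}]\le E[\Phi e^{-u_\tau}]=\mathrm{Prob}(G).$$
Likewise, $\sum_iE[1_{G_i}e^{u^i_\tau-u_\tau}]\le N\,\mathrm{Prob}(G)$. Jensen's inequality under $\mathrm{Prob}(\cdot\mid G)$ gives (i) and (ii). ∎

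**Lemma 2** Let $g_1,\dots,g_N:Z\to[0,1]$ have means $p_i=\pi(g_i)$. Suppose that $|P^ng_i-p_i|\le\rho^nU$ for all $i$ and $n\ge1$, where $\pi(U)\le D$ and $D\ge1$. Let $\delta\in(0,1)$, let
$$\eta=\mathrm{Prob}\Big\{\max_i\big(\overline{(g_i)}_m-p_i\big)\ge\varepsilon\Big\}>0,\qquad h=\ln\frac D{\rho\delta\eta},$$
and suppose that $\varepsilon>\delta+h/(\lambda m)$. Then some convex combination $p$ of the $p_i$ satisfies $p+\varepsilon\le1$ and
$$2\lambda m\;\mathrm{kl}\Big(p+\varepsilon-\frac h{\lambda m}\,\Big\|\,p+\delta\Big)\le h^2+2h\ln N.\tag{4}$$

*Proof* Let $G$ be the event of probability $\eta$. Partition it into events $G_i\in\mathcal F_m$ such that $\overline{(g_i)}_m\ge p_i+\varepsilon$ on $G_i$, and discard the null ones. Put $w_i=\mathrm{Prob}(G_i\mid G)$ and $p=\sum_iw_ip_i$. Then $p+\varepsilon\le1$. We use the notation of Lemma 1. For $t\ge m$, almost surely $u_t=0$ on $G$ and $u_t^i=0$ on $G_i$.

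*Step 1: the spacings.* Define
$$k_s=\#\Big\{j\ge1:\min_{0\le r\le s}u_r<h-\lambda j\Big\},\qquad \kappa=\#\{j\ge1:\lambda j<h\}<h/\lambda.$$
The variable $k_s$ is $\mathcal F_s$-measurable. Since $u_0=\ln(1/\eta)<h-\lambda$, we have $1\le k_0\le k_1\le\dots\le\kappa$. Moreover $u_s\ge h-\lambda(k_s+1)$, so $e^{-u_s}\rho^{k_s}\le\delta\eta/D$. Hence, for $s\ge1$,
$$E[\rho^{k_s}U(z_s)\mid G]=\eta^{-1}E[e^{-u_s}\rho^{k_s}U(z_s)]\le\delta.\tag{5}$$

The stopping times $s+k_s$, $0\le s<m$, are distinct points of $\{1,\dots,m+\kappa-1\}$. They therefore miss fewer than $\kappa$ points of $\{1,\dots,m\}$, and
$$\sum_{s=0}^{m-1}g_i(z_{s+k_s})\ge m(p_i+\varepsilon)-h/\lambda\quad\text{on }G_i.\tag{6}$$

*Step 2: the total entropy.* For $1\le j\le\kappa$ let $\tau_j=\min\{s:u_s<h-\lambda j\}\wedge m$ and $t_j=\tau_j+j-1$. On $G$ we have $u_{\tau_j}<h-\lambda j$, because $u_m=0$.

The $t_j$ are strictly increasing. If $\tau_j\le s<m$, then $s+k_s>t_j$. If $s<\tau_j$, then $s+k_s<t_j$. Thus the $\kappa$ points $t_j$ and the $m$ points $s+k_s$ partition $\{0,\dots,m+\kappa-1\}$. It follows that on $G_i$,
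$$\sum_{s=0}^{m-1}\big(u^i_s-u^i_{s+k_s}\big)=\sum_{j=1}^\kappa u^i_{t_j}.$$
By both parts of Lemma 1,
$$\sum_iw_iE[u^i_{t_j}\mid G_i]\le E[u_{\tau_j}\mid G]+\ln N\le h-\lambda j+\ln N.$$
Summing over $j$ gives
$$\sum_iw_i\sum_{s=0}^{m-1}E\big[u^i_s-u^i_{s+k_s}\mid G_i\big]\le\frac{h^2}{2\lambda}+\frac{h\ln N}\lambda.\tag{7}$$

*Step 3: Chernoff's bound.* Let $\theta\ge0$. By convexity of the exponential and the Markov property,
$$E\big(e^{\theta g_i(z_{s+k_s})}\mid\mathcal F_s\big)\le1+(e^\theta-1)\big(p_i+\rho^{k_s}U(z_s)\big).$$
For $s=0$ the term containing $U$ can be omitted, by stationarity.

Apply Lemma 1(i) to $G_i$ with $\tau=s$, $\tau'=s+k_s$ and $\xi=\theta g_i(z_{s+k_s})$. Multiply by $w_i$, and sum over $i$ and $s$. Using (5)–(7) and concavity of the logarithm, we obtain
$$\theta\Big(p+\varepsilon-\frac h{\lambda m}\Big)-\ln\big(1+(e^\theta-1)(p+\delta)\big)\le\frac{h^2+2h\ln N}{2\lambda m}.$$
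The supremum of the left side over $\theta\ge0$ is the relative entropy in (4). ∎

**Lemma 3** Let $\Omega_0,\Omega_1,\dots$ be finite sets, and let $\delta_0=1$ and $0<\delta_{i+1}\le\delta_i/(2|\Omega_i|)$. Then $\prod_i\Omega_i$ can be identified with a compact subset of $[0,1]$ so that two points first differing in coordinate $i$ are at distance between $\delta_{i+1}$ and $\delta_i$.

Consequently, every function of coordinate 0 is Lipschitz. Also, if the marginals of $\mu$ and $\nu$ on coordinates $0,\dots,i-1$ are at total variation distance at most $v$, then $\|\mu-\nu\|_q\le v+\delta_i^q$.

*Proof* Label $\Omega_i$ by $0,\dots,|\Omega_i|-1$ and send $(s_i)$ to $\sum_i2s_i\delta_{i+1}$. This map is continuous. The terms with index at least $i$ sum to at most $\sum_{j\ge i}(\delta_j-2\delta_{j+1})\le\delta_i$, which gives both distance bounds. The last assertion follows by maximally coupling the first $i$ coordinates. ∎

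**Proof of Theorem 1** We may assume that the probability is positive. Use the notation of Lemma 2 with $N=1$, $\varepsilon=a-p$, $U=\gamma RV$ and $D=AR$. Either $h\ge\lambda\delta m$, or the lemma applies and gives $h^2\ge2\lambda m\,\mathrm{kl}(a-\delta\|p+\delta)$. This proves (1). Letting $m\to\infty$ and then $\delta\to0$ proves (2). ∎

**Proof of Theorem 2** We run a sequence of finite machines that hold the label constant over long blocks. Their states are stored at scales too fine for Hölder functions to detect for long.

*Step 1: the machines.* Put $\Lambda(0,0)=1$ and, for $i\ge1$ and $0\le s\le i$,
$$\Lambda(i,s)=1+\big\lfloor i\,\mathrm{kl}(s/i\|p)/\lambda\big\rfloor.$$
Machine $j\ge1$ is either idle or in a state $(i,s,r)$ with $0\le s\le i<j$ and $1\le r\le\Lambda(i,s)$. We call $r$ its counter. At each step it restarts at $(0,0,1)$ with probability $\zeta_j=(j+1)^{-4}$. Otherwise it moves as follows.

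- An idle machine stays idle.
- The state $(i,s,r)$ with $r>1$ moves to $(i,s,r-1)$.
- In state $(i,s,1)$ the machine reads a bit $\xi$. It moves to $(i+1,s+\xi,\Lambda(i+1,s+\xi))$ if $i+1<j$, and becomes idle if $i+1=j$.

Let $P_j$ be the kernel obtained when the bits are independent Bernoulli($p$) variables. Put $T_j=\sum_{i<j}\max_s\Lambda(i,s)$. Two copies driven by the same restarts and bits agree after $T_j$ steps, since either they have restarted or both are idle. So $P_j$ has a unique invariant law $\pi_j$, reached exactly after $T_j$ steps.

An uninterrupted run from $(0,0,1)$ visits $(i,s,r)$ at most once. It does so with probability
$$\binom is p^s(1-p)^{i-s}\le e^{-i\,\mathrm{kl}(s/i\|p)}\le\rho^{\Lambda(i,s)-1},$$
where the middle expression is 1 for $i=0$. Decomposing according to the last restart gives $\pi_j(i,s,r)\le\zeta_j\rho^{\Lambda(i,s)-1}$. There are at most $j^2$ pairs $(i,s)$, so
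$$\sum_{i,s,r}\pi_j(i,s,r)\rho^{-r}\le\frac1{\rho(1-\rho)j^2}.\tag{8}$$

*Step 2: the chain.* A state is $(y,\omega)=(y,\omega_1,\omega_2,\dots)$, where $y\in\{0,1\}$ and $\omega_j$ is a state of machine $j$. Embed the state space by Lemma 3, choosing $\delta_j^q\le\rho^{T_j}$ for $j\ge1$.

If the set of non-idle machines is finite and nonempty, call its largest element the *leader*, and let $r(\omega)$ be the leader's counter. Otherwise put $r(\omega)=1$. In one step all machines move with independent restarts and independent Bernoulli($p$) bits, except that a leader with counter 1 reads the bit $y$. The label $y$ is kept if $r(\omega)>1$. It is replaced by a fresh Bernoulli($p$) bit if $r(\omega)=1$.

Let $\mu$ be the Bernoulli($p$) law and $\bar P=\bigotimes_jP_j$. The label is read only when it is being replaced. Hence, for every law $\nu$ of $\omega$,
$$(\mu\otimes\nu)P=\mu\otimes(\nu\bar P).\tag{9}$$
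In particular, $\pi=\mu\otimes\bigotimes_j\pi_j$ is invariant.

Start the chain at $(y,\omega)$ and put $r=r(\omega)$. While the counter of the leader exceeds 1, each step either decreases it by one or, through a restart, makes it 1. So the label is replaced within $r$ steps. By (9) and the strong Markov property, the law at time $r$ has the form $\mu\otimes\nu$.

For $n\ge r$, let $j\ge1$ be least with $T_j>n-r$. By (9), coordinates $0,\dots,j-1$ have exactly their stationary joint law at time $n$. Lemma 3 gives
$$\Delta_n(y,\omega)\le\delta_j^q\le\rho^{n-r}.$$
For $n<r$ the bound $\Delta_n\le\rho^{n-r}$ is trivial. Thus Definition 1 holds with $\gamma=1$ and $V=\rho^{-r(\omega)}$, which is integrable by (8).

*Step 3: the deviation.* In the stationary chain, consider the event that at time 1 machine $m$ is in state $(0,0,1)$ and all higher machines are idle, and that no machine $j\ge m$ restarts at times $2,\dots,m$. By (8) and $m\sum_{j\ge m}\zeta_j\to0$, this event has probability at least $\zeta_m/2$ for large $m$.

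On this event, machine $m$ leads at times $1,\dots,m$. Conditionally on it, the labels are distributed as the first $m$ terms of the following sequence. Take independent Bernoulli($p$) bits $\xi_1,\xi_2,\dots$, put $s_i=\xi_1+\dots+\xi_i$, and for $i=0,1,\dots$ repeat $\xi_{i+1}$ exactly $\Lambda(i,s_i)$ times.

Choose $a'\in(a,1)$ if $a<1$, and $a'=1$ if $a=1$. Put $I=\mathrm{kl}(a'\|p)$, and suppose for the moment that the bits are Bernoulli($a'$). Almost surely $s_i/i\to a'$, so $\Lambda(i,s_i)=iI/\lambda+o(i)$. The first $n$ blocks then have total length $(1+o(1))n^2I/(2\lambda)$. By summation by parts, they contain $(a'+o(1))n^2I/(2\lambda)$ ones. As block $n$ has length $O(n)$, the frequency of ones in the sequence tends to $a'$.

Fix $\iota>0$ and let $n=\lceil(1+\iota)\sqrt{2\lambda m/I}\rceil$. With Bernoulli($a'$)-probability tending to one, all of the following hold:

- the first $n$ blocks have total length at least $m$;
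- the first $m$ labels have mean at least $a$;
- the likelihood ratio of $(\xi_1,\dots,\xi_n)$ under $p$ against $a'$ is at least $e^{-n(I+\iota)}$.

Their intersection depends only on $\xi_1,\dots,\xi_n$. Changing measure, we get for large $m$
$$\mathrm{Prob}\{\bar y_m\ge a\}\ge\tfrac14\zeta_m\,e^{-n(I+\iota)}.$$
Let $m\to\infty$, then $\iota\to0$ and $a'\to a$. Together with (2), this proves the theorem. ∎

**Proof of Theorem 3(i)** Put $p=\pi(g)$. Fix $\vartheta\in(0,1/2)$ and $\varepsilon_1\in(0,\varepsilon/3)$, and let $k=\lfloor\vartheta\ln m/\ln(1/\alpha)\rfloor$ with $m$ large.

*Step 1: smoothing.* Suppose a function has a concave nondecreasing modulus of continuity $w$ with respect to $d^q$. By optimal coupling and Jensen's inequality, its image under $P$ has modulus $v\mapsto w(Kv^\alpha)$. By induction,
$$|P^kg(z)-P^kg(z')|\le R_1\,d(z,z')^{q\alpha^k},\qquad R_1=RK^{1/(1-\alpha)}.$$
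Put $\psi=|P^kg-p|$ and $R_2=(R_1\rho^{-k})^{\alpha^{-k}}$, and define
$$\phi(z)=\sup_{z'}\big(\psi(z')-R_2\,d(z,z')^q\big).$$
Then $\psi\le\phi\le1$ and $|\phi|_q\le R_2$. Only points with $d(z,z')^q\le1/R_2$ matter in the supremum, so $\phi\le\psi+\rho^k$. Therefore
$$\pi(\phi)\le2AR\rho^k,\qquad \ln R_2=O(m^\vartheta\ln m)=o(\sqrt m).$$

*Step 2: two deviations.* We have
$$\bar g_m-p\le\frac1m\sum_{t=1}^m\big(g(z_t)-P^kg(z_{t-k})\big)+\frac1m\sum_{t=1}^m\phi(z_{t-k}).$$
Along each residue class modulo $k$, the terms of the first sum are martingale differences with conditional range at most 1. By Hoeffding's lemma and Hölder's inequality, its logarithmic Laplace transform at $\theta$ is at most $km\theta^2/8$. So the first average exceeds $\varepsilon_1$ with probability at most $e^{-2m\varepsilon_1^2/k}$.

It remains to bound $\eta=\mathrm{Prob}\{\bar\phi_m\ge\varepsilon-\varepsilon_1\}$, which we may assume positive. Use Lemma 2 for $\phi$, with $D=AR_2$, $\delta=\rho^k$ and deviation $\varepsilon-\varepsilon_1-\pi(\phi)$. Here $h=\ln(1/\eta)+o(\sqrt m)$, and $\pi(\phi)+\delta\le3AR\rho^k<\varepsilon_1$ for large $m$.

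Either $h\ge\lambda m\varepsilon_1$, or the lemma applies. In the latter case the inequality $\mathrm{kl}(a\|b)\ge a\ln(1/b)-\ln2$ gives
$$h^2\ge2\lambda m\big((\varepsilon-2\varepsilon_1)\lambda k-O(1)\big).$$
Hence the upper limit in the theorem is at most $-\lambda\sqrt{2\vartheta(\varepsilon-2\varepsilon_1)/\ln(1/\alpha)}$. All estimates are uniform for given $A,\rho,\alpha,K,R$. Let $\varepsilon_1\to0$ and $\vartheta\to1/2$. ∎

**Proof of Theorem 3(ii)** Put $\Gamma=\alpha^{-1/2}$. For $k\ge1$ let
$$n_k=\lceil\Gamma^{k/4}\rceil\ge2,\quad \Lambda_k=2kn_k,\quad T_k=n_k\Lambda_k,\quad \zeta_k=\rho^{3\Lambda_k},\quad p_k=c_0\rho^{3k},$$
where $c_0\in(0,1)$ is so small that $\sum_kkp_k\le1-\varepsilon$.

*Step 1: the machines.* Machine $k$ has a clock in $\{0,\dots,T_k\}$ and a register of bits $(\xi_k^0,\dots,\xi_k^{2k-1})$. At each step the clock restarts at 1 with probability $\zeta_k$. Otherwise it follows $1\to2\to\dots\to T_k\to0\to0$.

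Then each register entry moves up one place, and a new bit enters at place 0. If the new clock value is zero, or is congruent to one of $1,\dots,2k$ modulo $\Lambda_k$, the step is *fresh* and the new bit is an independent Bernoulli($p_k$) variable. Otherwise the new bit is the one that has just left the register.

Condition on the path of the clock. Every step preserves the product Bernoulli($p_k$) law of the register, and $2k$ consecutive fresh steps create this law. If the clock starts at zero, the first $2k$ steps are fresh. In general, within $\Lambda_k$ steps the clock becomes zero or congruent to 1, which begins $2k$ consecutive fresh steps. Thus the register has the product law, independently of the clock:

- from time $2k$ on, if the clock starts at zero;
- from time $2\Lambda_k$ on, in every case.

The clock forgets its initial value after $T_k\ge2\Lambda_k$ steps. So the machine reaches its invariant law $\pi_k$ exactly after $T_k$ steps. Under $\pi_k$, the clock is nonzero with probability at most $T_k\zeta_k$, and the register is nonzero with probability at most $2kp_k$.

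*Step 2: the chain and its kernel.* Coordinate 0 of the state is a bit $v_0=y$. Coordinate $i\ge1$ consists of a bit $v_i$ and a state $\omega_i$ of machine $i$. In one step the machines move independently, and then
$$v_i^{\rm new}=\max\big(\{v_{i+1}\}\cup\{\xi_k^{0,\rm new}:k\le i<2k\}\big).$$
This rule preserves the relations
$$v_i=\max\{\xi_k^u:\ k\ge1,\ u\ge0,\ k\le i+u<2k\}\qquad(i\ge0).\tag{10}$$
Hence $\bigotimes_k\pi_k$, together with (10), defines an invariant law $\pi$. It satisfies $\pi(y)\le\sum_kkp_k\le1-\varepsilon$.

Embed the state space by Lemma 3 with $\delta_i=\exp(-C_2(\Gamma^i-1))$. We have $\ln|\Omega_i|=O(i+1)$ and $T_i=O(i\Gamma^{i/2})$. So for large $C_2$ the lemma applies, and $\delta_i^q\le\rho^{T_i}$ for all $i\ge1$.

Suppose that $z$ and $z'$ first differ in coordinate $i\ge1$. After one step with common randomness they agree in all coordinates below $i-1$. Their distance is then at most
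$$\delta_{i-1}=e^{C_2(1-\alpha)}\delta_{i+1}^\alpha\le e^{C_2}d(z,z')^\alpha.$$
If $i=0$, the last expression is at least $e^{C_2}\delta_1^\alpha\ge1$, so it again bounds the distance. Thus the kernel is $\alpha$-Hölder with $K=e^{C_2}$.

*Step 3: ergodicity.* Put $r_k=2\Lambda_k$ if clock $k$ is nonzero, $r_k=2k$ if the clock is zero but the register is not, and $r_k=0$ otherwise. Let $r=\sup_kr_k$. Set $V=\rho^{-r}$ where (10) holds, and $V=\infty$ elsewhere. Then
$$\pi(V)\le1+\sum_k\big(T_k\rho^{\Lambda_k}+2kp_k\rho^{-2k}\big)<\infty.$$

Start from a state with $V<\infty$, and let $n\ge r$. Let $i\ge1$ be least with $T_i>n$. At time $n$, machines $1,\dots,i-1$ have their invariant laws. Register $k$ has its invariant law, except possibly when $r_k=0$ and $2k>n$. In that case its actual law and its invariant law both give mass at least $1-2kp_k$ to the zero register.

By (10), coordinates $0,\dots,i-1$ are functions of machines $1,\dots,i-1$ and the remaining registers. Independence of the machines and Lemma 3 give
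$$\Delta_n\le\delta_i^q+\sum_{k>n/2}2kp_k\le\gamma\rho^n,\qquad \gamma=1+\sum_k2kp_k\rho^{-2k}.$$
For $n<r$ we have $\Delta_n\le1\le\rho^nV$. This verifies Definition 1.

*Step 4: the deviation.* Suppose that machine $k$ restarts at time $t_0$ and does not restart in the next $T_k-1$ steps. Suppose also that the $2n_k$ fresh bits drawn in this period at clock values congruent to $1$ or $k+1$ modulo $\Lambda_k$ all equal 1. This event has probability
$$\zeta_k(1-\zeta_k)^{T_k-1}p_k^{2n_k}\ge e^{-Ckn_k}.$$

A step that is not fresh repeats the bit entered $2k$ steps earlier. Hence a 1 enters the register at each time $t_0+jk$ with $0\le j<T_k/k$. By (10), $y=1$ at the $T_k$ consecutive times starting from $t_0+k$.

Take $t_0=1-k$, and let $k$ be least with $T_k\ge m$. Then $k=O(\ln m)$ and $T_k=O(m)$. So $kn_k=\sqrt{kT_k/2}=O(\sqrt{m\ln m})$, which proves (3).

For the finite-state assertion, keep this $k$ and set $p_j=\zeta_j=0$ for $j>k$. Restrict the chain to the states satisfying (10) in which these machines have zero clock and register. This set is finite and closed under transitions, and $V$ is finite on it. Steps 2–4 hold with the same constants. ∎

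**Proof of Theorem 4** Constants in this proof depend only on $A,\rho,K$. We first show that the chain spends little time in states from which it converges slowly.

*Step 1: exceptional intervals.* Since $|P^ng|_q\le K^n|g|_q$ for all $g$, we have $|\Delta_n|_q\le K^n$. We can therefore use $\Delta_n$ itself as a test function:
$$P^{n'}\Delta_n\le A\rho^n+K^n\Delta_{n'}\qquad(n,n'\ge1).$$
Fix an integer $b\ge2$ with $K\rho^{b/2}\le\rho$, and put $W_n=\{\Delta_n>\rho^{n/2}\}$. Markov's inequality gives $\pi(W_n)\le A\rho^{n/2}$ and
$$P^{bn}(z,W_n)\le2A\rho^{n/2}\qquad(z\notin W_{bn}).\tag{11}$$

Fix $k\ge1$. Call an integer interval $J=(s,s+|J|]$ *exceptional* if $|J|=b^jk$ for some $j\ge1$, $z_s\notin W_{|J|}$, and $z_{s+|J|}\in W_{|J|/b}$. By (11) and the Markov property, given disjoint intervals are all exceptional with probability at most $\prod_J2A\rho^{|J|/(2b)}$.

*Step 2: a covering argument.* Let $N_k$ count the times $t\in[1,m]$ with $z_t\in W_k$. For such a $t$, put $t_0=t$ and $t_j=t_{j-1}-b^jk$. Since $\pi(W_n)\to0$, there is almost surely a first $j\ge1$ with $z_{t_j}\notin W_{b^jk}$. The interval $J_t=(t_j,t_{j-1}]$ is exceptional, and $t_{j-1}\le t\le t_j+2|J_t|$.

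As in Vitali's covering lemma, select a disjoint subfamily of the $J_t$ greedily, longest first. Each $J_t$ meets a selected interval $J=(s,s+|J|]$ at least as long, and then $s<t\le s+3|J|$. Hence $N_k$ is at most three times the total length of the selected intervals.

A selected interval of length $l$ has at most $m+2l$ possible positions. Take $c=\lambda/(12b)$. Summing over all finite disjoint families $\mathcal J$ of possible intervals, we find
$$Ee^{cN_k}\le\sum_{\mathcal J}\prod_{J\in\mathcal J}2A\rho^{|J|/(4b)}\le\exp\Big(2A\sum_{j\ge1}(m+2b^jk)\rho^{b^{j-1}k/4}\Big)\le\exp\big(Cm\rho^{k/5}\big).$$

Put $\Sigma_k=\sum_{t=1}^m\Delta_k(z_{t-k})$. Since $\Delta_k\le\rho^{k/2}+1_{W_k}$, stationarity and Jensen's inequality yield
$$\ln Ee^{v\Sigma_k}\le C_1vm\rho^{k/5}\qquad(0\le v\le c,\ k\ge0).\tag{12}$$
The case $k=0$ is trivial, as $\Delta_0\le1$.

*Step 3: martingales.* By scaling and centring, assume $|g|_q\le1$ and $\pi(g)=0$. Then $|P^kg|\le\Delta_k$ for $k\ge0$. Define
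$$\xi_{k,t}=P^kg(z_{t-k})-P^{k+1}g(z_{t-k-1}),\qquad S_k=\sum_{t=1}^m\xi_{k,t},\qquad Q_k=\sum_{t=1}^m\xi_{k,t}^2.$$
For fixed $k$ the $\xi_{k,t}$ are martingale differences bounded by 2, and $Q_k\le2(\Sigma_k+\Sigma_{k+1})$. For every $n\ge1$, telescoping gives
$$m\bar g_m\le S_0+\dots+S_{n-1}+\Sigma_n.\tag{13}$$

Let $0\le\theta\le\theta_0:=\min\{1/8,\sqrt c/4,c\}$. The inequality $e^{v-v^2}\le1+v$ for $|v|\le1/2$ shows that $E\exp(2\theta S_k-4\theta^2Q_k)\le1$. Two applications of the Cauchy–Schwarz inequality, together with (12), give
$$\ln Ee^{\theta S_k}\le\tfrac12\ln Ee^{4\theta^2Q_k}\le8C_1\theta^2m\rho^{k/5}.\tag{14}$$

Now let $0<\theta\le\theta_0/4$, and let $n\ge1$ be largest with $2n(n+1)\theta\le\theta_0$. Apply Hölder's inequality to the exponential of (13), with exponent $2(k+1)(k+2)$ for $S_k$ and exponent 2 for $\Sigma_n$. The reciprocals of these exponents sum to less than 1. By (12) and (14),
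$$\ln Ee^{\theta m\bar g_m}\le16C_1\theta^2m\sum_{k\ge0}(k+1)(k+2)\rho^{k/5}+C_1\theta m\rho^{n/5}.$$
Maximality of $n$ gives $\theta>\theta_0/(2(n+1)(n+2))$, so $\rho^{n/5}\le C\theta$. The right side is therefore at most $C'\theta^2m$.

For $\theta>\theta_0/4$, the trivial bound $\theta m$ is at most $4\theta^2m/\theta_0$. Chernoff's method, applied to $g$ and $-g$, completes the proof. ∎

**Proof of Proposition 1** Cover $\mathcal H$ by $N/2$ balls of radius $M\delta/L$ with centres $f_i$. Consider the $N$ functions $\ell(f_i,\cdot)/M$ and $1-\ell(f_i,\cdot)/M$. They satisfy the hypothesis of Lemma 2 with $U=\gamma RV$ and $D=AR$. Put
$$\varepsilon_0=\delta+\frac h{\lambda m}+\frac12\sqrt{\frac{h^2+2h\ln N}{\lambda m}}.$$
Suppose that, for some $\varepsilon>\varepsilon_0$, their largest deviation is at least $\varepsilon$ with probability greater than $\eta$. Then Lemma 2 applies with a smaller value of $h$. Inequality (4) and Pinsker's inequality $\mathrm{kl}(a\|b)\ge2(a-b)^2$ give $\varepsilon\le\varepsilon_0$, a contradiction.

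Hence $\max_i|\mathcal E(f_i)-\mathcal E_m(f_i)|\le M\varepsilon_0$ with probability at least $1-\eta$. Passing from the centres to all of $\mathcal H$ adds at most $2M\delta$. ∎

**Proof of Corollaries 1 and 2** By the definition of $f_{\mathbf z}$,
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le2\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|.\tag{15}$$

The first bound of Corollary 1 is trivial if $\ln(m/\eta)\ge\sqrt m$. Otherwise take $\delta=(\ln(m/\eta)/m)^{1/(2+\sigma)}$ in Proposition 1, and note that $h=O(\ln(m/\eta))$ and $\ln N=O(\delta^{-\sigma})$. For a Lipschitz kernel, apply Theorem 4 and a union bound to a net of radius $m^{-1/(2+\sigma)}$.

For Corollary 2, fix a finite net of radius $\varepsilon/(8L)$. By (15), excess risk at least $\varepsilon$ forces a deviation of at least $\varepsilon/4$ at one of its centres. Theorems 1, 3(i) and 4, applied to $\ell(f_i,\cdot)/M$ and $1-\ell(f_i,\cdot)/M$, give the three upper bounds.

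For optimality, regard the state as the input and the function $y$ as the output. Let $\mathcal H$ consist of the constants in $[0,1]$, with loss $(f-y)^2$. The excess risk is $(\bar y_m-\pi(y))^2$, which is at least $1/4$ when $\pi(y)\le1/2$ and $\bar y_m=1$. This event has probability at least $e^{-Ca_m}$ for the chain of Theorem 2 with $p=1/2$, the chain of Theorem 3(ii) with $\varepsilon=1/2$, and independent fair bits, respectively. ∎

## 5 Conclusions

We have studied stationary chains that are V-geometrically ergodic against Hölder test functions. At fixed accuracy, their worst-case effective number of observations is $\sqrt m$, $\sqrt{m\ln m}$ or $m$, according as the kernel is arbitrary, Hölder or Lipschitz. The number $m^{(\beta)}$ of [18], although pessimistic for each chain that converges geometrically in total variation, describes the first case exactly through the exponent $4m^{(\beta)}\sqrt{\mathrm{kl}(a\|p)}$.

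Three questions remain. Theorem 3 determines the order for Hölder kernels but not the constant. We have not shown that the capacity term in Corollary 1 is optimal. Finally, all our bounds assume stationarity, and their dependence on a fixed initial state is still to be found.

## References

1. Aimino, R., Freitas, J.M.: Large deviations for dynamical systems with stretched exponential decay of correlations. arXiv:1812.09742
2. Alves, J.F., Freitas, J.M., Luzzatto, S., Vaienti, S.: From rates of mixing to recurrence times via large deviations. Adv. Math. **228**, 1203–1236 (2011)
3. Bryc, W., Smolenski, W.: On the convergence of averages of mixing sequences. J. Theor. Probab. **6** (1993)
4. Cai, A., Duarte, P., Klein, S.: Statistical properties for mixing Markov chains with applications to dynamical systems. arXiv:2210.16908
5. Csiszár, I.: Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab. **12**, 768–793 (1984)
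6. Cucker, F., Smale, S.: On the mathematical foundations of learning. Bull. Am. Math. Soc. **39**, 1–49 (2002)
7. Dedecker, J., Doukhan, P.: A new covariance inequality and applications. Stoch. Process. Appl. **106**, 63–80 (2003)
8. Dedecker, J., Gouëzel, S.: Subgaussian concentration inequalities for geometrically ergodic Markov chains. Electron. Commun. Probab. **20**, no. 64 (2015)
9. Durmus, A., Moulines, E., Naumov, A., Samsonov, S.: Probability and moment inequalities for additive functionals of geometrically ergodic Markov chains. arXiv:2109.00331
10. Gordin, M.I.: The central limit theorem for stationary processes. Dokl. Akad. Nauk SSSR **188**, 739–741 (1969)
11. Havet, A., Lerasle, M., Moulines, E., Vernet, E.: A quantitative McDiarmid's inequality for geometrically ergodic Markov chains. arXiv:1907.02809
12. Kloeckner, B.: Effective limit theorems for Markov chains with a spectral gap. arXiv:1703.09623
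13. Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory **32**, 445–446 (1986)
14. Pontes, A.: Large deviations for some unbounded observables in dynamical systems. arXiv:2602.08178
15. Sandrić, N., Šebek, S.: Learning from non-irreducible Markov chains. arXiv:2110.04338
16. Smale, S., Zhou, D.X.: Online learning with Markov sampling. Anal. Appl. **7**, 87–113 (2009)
17. Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)
18. Zou, B., Xu, Z., Chang, X.: Generalization bounds of ERM algorithm with V-geometrically ergodic Markov chains. Adv. Comput. Math. **36**, 99–114 (2012)
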